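# The approximability of continuous-discrete bilevel matroid problems with bottleneck modification cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A follower chooses a minimum weight basis of a matroid of rank $r$. A leader may first change the follower's weights, and pays the largest change plus her own nonnegative weight of the chosen basis. We show that the best approximation ratio attainable with polynomially many independence queries is $(\frac12+o(1))\ln r/\ln\ln r$. A deterministic greedy algorithm attains it. The order of this ratio is also optimal for explicitly given binary matroids, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For spanning trees, in contrast, we give a 3-approximation.

## 1 Introduction

In a bilevel problem one decision maker acts first and has to accept the optimal reply of a second one. Gassner [9] introduced a combinatorial model of this kind in which the leader buys changes of the follower's weights, and then also pays her own evaluation of the follower's solution. The modification cost and the two evaluations can each be of sum- or bottleneck-type. Gassner classified the eight resulting spanning tree problems as polynomial or NP-hard, remarked that her results extend to matroids, and proposed the study of unit cost coefficients.

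Exactly one of her hard variants has a bottleneck modification cost: the one in which both evaluations are sums. We ask *how well this variant can be approximated, and whether matroids still behave like spanning trees in this respect*.

The closest earlier work concerns inverse optimization. Bérczi, Mendoza-Cadena and Soto [4] compute a smallest $\ell_\infty$-modification that makes a given basis optimal, or some basis inside a given set. The latter task corresponds to a leader who distinguishes only acceptable and unacceptable elements. Grüne et al. [10] treat partial inverse problems with NP-hard followers. Buchheim, Henke and Hommelsheim [5] approximate a different bilevel spanning tree problem, in which the leader chooses edges. For our problem, replacing the leader's sum by a maximum and applying the threshold algorithm of [9] gives ratio $r$. We know of no better earlier bound.

For unit cost coefficients and matroids given by an independence oracle, we determine the best ratio including its leading constant:
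$$\Big(\frac12+o(1)\Big)\frac{\ln r}{\ln\ln r}.$$
More generally, if the cost coefficients differ by a factor of at most $\sigma=r^{o(1)}$, then the best ratio is $(1+o(1))\,\sigma\ln r/\ln(\sigma\ln^2 r)$. In the same oracle model with unit costs we obtain two further tight bounds:

- If the modification budget may be exceeded by a fixed factor $\kappa\ge1$, then the best ratio for the leader's weight is $r^{1/\lfloor\kappa\rfloor\pm o(1)}$.
- If the leader's weights take a fixed number $L\ge2$ of values, then the best ratio is $L-1$.

The proofs use several known techniques: shifting [12], hiding a random set from an oracle algorithm (see, e.g., [16]), replacing such a set by a list-decodable codeword [8], encoding Label Cover by linear algebra [2], and stacking gap instances in layers [7].

Section 2 reduces the bilevel problem to a bicriteria problem. Section 3 contains the algorithms and the matching lower bounds for general matroids. Section 4 separates spanning trees from binary matroids.

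## 2 Problem Formulation

An instance consists of a matroid $M$ of rank $r\ge2$ on a set $E$ of $m$ elements, cost coefficients $c_e>0$, leader's weights $\ell_e\ge0$ and follower's weights $w_e$. All numbers are rational. We write $\operatorname{rk}$ and $\operatorname{cl}$ for rank and closure, and $\ell(X)=\sum_{e\in X}\ell_e$. The continuous-discrete bilevel problem considered here, CDBP for short, is
$$\begin{aligned}\min_{\delta,B}\quad&\max_{e\in E}c_e|\delta_e|+\ell(B)\\ \text{s.t.}\quad&B\text{ is a minimum weight basis of }M\text{ for }w+\delta.\end{aligned}$$
This is the variant $(\max,\sum,\sum)$ of [9], with ties resolved in the leader's favour. The *spread* of an instance is $\max_e c_e/\min_e c_e$, and *unit costs* means $c\equiv1$. Unless stated otherwise, $M$ is given by an independence oracle.

Call $X\subseteq E$ an *$\varepsilon$-cover* if
$$f\in\operatorname{cl}\{e\in X\mid w_e\le w_f+\varepsilon\}\qquad\text{for all }f\in E.$$
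For a basis $B$, let $\operatorname{gap}(B)$ be the least $\varepsilon\ge0$ for which $B$ is an $\varepsilon$-cover. Considering fundamental circuits gives
$$\operatorname{gap}(B)=\max\big(\{0\}\cup\{w_e-w_f\mid e\in B,\ f\notin B,\ B-e+f\text{ is a basis}\}\big).$$
The minimum weight bases are those of gap $0$. Bases of gap at most $\varepsilon$ are called $\varepsilon$-optimal in [6]. Part (a) of the next lemma is known, see [4].

**Lemma 2.1.**

*(a) If $(\delta,B)$ is feasible, $e\in B$, $f\notin B$ and $B-e+f$ is a basis, then $|\delta_e|+|\delta_f|\ge w_e-w_f$. Hence $\max_e|\delta_e|\ge\operatorname{gap}(B)/2$. For every basis $B$, some feasible $(\delta,B)$ attains this bound.*

*(b) If $X$ is an $\varepsilon$-cover, then a minimum $w$-weight basis $B$ of $M|X$ is a basis of $M$ with $\operatorname{gap}(B)\le\varepsilon$ and $\ell(B)\le\ell(X)$.*

*Proof.* (a) Feasibility gives $w_e+\delta_e\le w_f+\delta_f$. The bound is attained by $\delta=-\operatorname{gap}(B)/2$ on $B$ and $\delta=\operatorname{gap}(B)/2$ elsewhere.

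(b) Every $e\in X$ is spanned by the elements of $B$ of weight at most $w_e$, and $\ell\ge0$. □

Let $\operatorname{opt}(\varepsilon)=\min\{\ell(B)\mid B\text{ a basis},\ \operatorname{gap}(B)\le\varepsilon\}$. A *$(\kappa,\alpha)$-algorithm* receives $\varepsilon\ge0$ and returns a basis $B$ with
$$\operatorname{gap}(B)\le\kappa\varepsilon\qquad\text{and}\qquad\ell(B)\le\alpha\operatorname{opt}(\varepsilon).$$
For $\varepsilon=0$, the greedy algorithm with the lexicographic order of $(w_e,\ell_e)$ is exact. We therefore assume $\varepsilon>0$ when designing such algorithms.

**Lemma 2.2.** *With $O(m^2)$ calls of a $(\kappa,\alpha)$-algorithm, instances of CDBP with spread at most $\sigma$ can be approximated within $\max\{\sigma\kappa,\alpha\}$.*

*Proof.* Try all nonnegative differences $\varepsilon=w_e-w_f$. Complete each returned basis by the modification of Lemma 2.1(a), and keep the best solution. If $(\delta^*,B^*)$ is optimal, then the call with $\varepsilon=\operatorname{gap}(B^*)$ gives value at most
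$$\tfrac12\kappa\varepsilon\max_e c_e+\alpha\ell(B^*)\le\sigma\kappa\max_e c_e|\delta^*_e|+\alpha\ell(B^*).\qquad\square$$

## 3 The approximability for general matroids

### 3.1 A greedy algorithm

We measure the leader's dislike of an element by an integer *height*, and add $\varepsilon$ to the follower's weight for each unit of height. In terms of heights, the resulting greedy basis is at least as good as every basis of gap at most $\varepsilon$.

**Lemma 3.1.** *Let $a:E\to\{0,\dots,h\}$, and let $B$ be the greedy basis for the increasing lexicographic order of $(w_e+\varepsilon a_e,\,a_e)$. Then $\operatorname{gap}(B)\le h\varepsilon$. Moreover, every basis $B^*$ with $\operatorname{gap}(B^*)\le\varepsilon$ satisfies*
$$|\{e\in B\mid a_e\ge i\}|\le|\{e\in B^*\mid a_e\ge i\}|\qquad\text{for all }i.$$

*Proof.* Every $f$ is spanned by the elements $e\in B$ that do not come after $f$. These satisfy $w_e\le w_f+\varepsilon(a_f-a_e)\le w_f+h\varepsilon$, which proves the first claim.

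Fix $i$ and let $S=\{e\in B^*\mid a_e\ge i\}$. For a prefix $P$ of the order put
$$\Phi(P)=\operatorname{rk}(P\cup S)-\operatorname{rk}(P).$$
Then $\Phi(\emptyset)=|S|$ and $\Phi\ge0$. By submodularity, $\Phi$ does not increase as $P$ grows.

Let $f\in B$ with $a_f\ge i$, and let $P$ be the set of its predecessors. The element $f$ is spanned by the elements $e\in B^*$ with $w_e\le w_f+\varepsilon$. If such an $e$ is not in $S$, then $a_e\le a_f-1$. This gives $w_e+\varepsilon a_e\le w_f+\varepsilon a_f$, and hence $e\in P$.

Thus $f\in\operatorname{cl}(P\cup S)$. On the other hand $f\notin\operatorname{cl}(P)$, because the greedy algorithm selects $f$. So $\Phi(P+f)=\Phi(P)-1$, and this can happen at most $|S|$ times. □

Consequently, $\sum_{e\in B}g(a_e)\le\sum_{e\in B^*}g(a_e)$ for every nondecreasing function $g$. Numbering the distinct leader's weights increasingly from $0$ and using these numbers as heights, we obtain:

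**Corollary 3.2.** *If $\ell$ takes at most $L\ge2$ values, then there is a polynomial time $(L-1,1)$-algorithm. For unit costs, CDBP can then be approximated within $L-1$.*

For example, let $J^+$ and $J^-$ be disjoint, and put $\ell=0$ on $J^+$, $\ell=2$ on $J^-$ and $\ell=1$ elsewhere. A basis has $\ell(B)\le r-|J^+|$ exactly if it contains $J^+$ and avoids $J^-$. Trying all $\varepsilon$ therefore gives a 2-approximation for feasible instances of the partial inverse matroid problem under the unweighted $\ell_\infty$-norm, with both required and forbidden elements.

For arbitrary $\ell$ we round. Let $B^*$ attain $\operatorname{opt}(\varepsilon)$ and let $\mu=\max_{e\in B^*}\ell_e$. For an integer $h\ge1$ define
$$\beta=\lceil r^{1/h}\rceil\ge2,\qquad\theta_i=\mu\beta^{\,i+1-h}\quad(0\le i<h).$$
Let $a_e$ be the least $i$ with $\ell_e\le\theta_i$, and let $a_e=h$ if $\ell_e>\mu$. No element of $B^*$ has height $h$. Since $\theta_{a_e}\le\beta\ell_e$ for $0<a_e<h$, and $r\theta_0\le\beta\mu$, we have
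$$\sum_{e\in B^*}\theta_{a_e}\le\beta\ell(B^*)+r\theta_0\le2\beta\ell(B^*).\tag{1}$$

Our algorithms try all $\mu\in\{\ell_e\mid e\in E\}$ and return the basis of least leader's weight. The bounds on the gap hold for every trial, so we may assume that $\mu$ is known. With these heights, the basis $B$ of Lemma 3.1 has no element of height $h$, and $\ell(B)\le\sum_{e\in B}\theta_{a_e}\le\sum_{e\in B^*}\theta_{a_e}$. Together with (1) this proves:

**Theorem 3.3.** *For every integer $h\ge1$ there is an $(h,\,2\lceil r^{1/h}\rceil)$-algorithm whose running time is polynomial in $h$ and the input size.*

### 3.2 Improvement by shifting

Theorem 3.3 already gives ratio $O(\log r/\log\log r)$ for unit costs. To reach the optimal constant, we cut the order into blocks and follow the leader's preference inside each block. A loss then occurs only at the block boundaries, and we can average over their position.

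**Theorem 3.4.** *For all integers $h,q\ge1$ there is an $\big(h+q,\ 1+4\lceil r^{1/h}\rceil/q\big)$-algorithm whose running time is polynomial in $h$, $q$ and the input size.*

*Proof.* Keep $B^*$, $\beta$, $\theta_i$ and $a_e$ as above. Put
$$k_e=\lceil w_e/\varepsilon\rceil,\qquad U_t=\{e\in E\mid k_e+a_e\le t\}\quad(t\in\mathbb Z).$$
For $s\in\{0,\dots,q-1\}$, the blocks $U_t\setminus U_{t-q}$ with $t\equiv s\pmod q$ partition $E$. Let $B_s$ be the greedy basis obtained by scanning the nonempty blocks by increasing $t$, and each block by increasing $\ell$. We return the $B_s$ of least leader's weight.

Every $f$ is spanned by elements $e\in B_s$ from its own or earlier blocks. These satisfy $k_e\le k_f+h+q-1$, and so $w_e<w_f+(h+q)\varepsilon$. Hence $\operatorname{gap}(B_s)\le(h+q)\varepsilon$.

To bound $\ell(B_s)$, extend $B^*\cap U_t$ by a disjoint set $Y_t$ to a basis of $M|U_t$. For $0\le i\le h$ let
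$$P_{t,i}=\{e\in B^*\mid k_e+i-1\le t<k_e+a_e\}.$$
An element $y\in Y_t$ with $a_y\ge i$ has $k_y\le t-i$. Since $B^*$ is an $\varepsilon$-cover, $y$ is spanned by the elements $e\in B^*$ with $k_e\le t-i+1$. Each of these lies in $U_t$ or in $P_{t,i}$.

Therefore $(B^*\cap U_t)\cup P_{t,i}$ spans the independent set $(B^*\cap U_t)\cup\{y\in Y_t\mid a_y\ge i\}$, and
$$|\{y\in Y_t\mid a_y\ge i\}|\le|P_{t,i}|.$$
An element $e\in B^*$ lies in $P_{t,i}$ for exactly $\max\{a_e-i+1,0\}$ values of $t$. In particular $P_{t,h}=\emptyset$, so $Y_t$ has no element of height $h$. With $\theta_{-1}=0$ we get
$$\begin{aligned}\sum_t\ell(Y_t)&\le\sum_t\sum_{i=0}^{h-1}(\theta_i-\theta_{i-1})|P_{t,i}|=\sum_{e\in B^*}\sum_{i=0}^{a_e}(\theta_i-\theta_{i-1})(a_e-i+1)\\&=\sum_{e\in B^*}\sum_{i=0}^{a_e}\theta_i\le2\sum_{e\in B^*}\theta_{a_e}\le4\beta\ell(B^*).\end{aligned}$$
Hence for some $s$ the set $X=B^*\cup\bigcup_{t\equiv s}Y_t$ satisfies $\ell(X)\le(1+4\beta/q)\ell(B^*)$.

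For each $t\equiv s$, the set $X\cap U_t$ spans $U_t$. So the part of $X$ in the block $U_t\setminus U_{t-q}$ spans the minor $(M|U_t)/U_{t-q}$. The part of $B_s$ in this block is a minimum $\ell$-weight basis of the same minor. Summing over the blocks and using $\ell\ge0$ gives $\ell(B_s)\le\ell(X)$. □

For the rest of this section let $\sigma=\sigma(r)\ge1$ be rational-valued with $\sigma=r^{o(1)}$, and put
$$Z=\sigma\ln^2r,\qquad T=\frac{\ln r}{\ln Z}.$$
Both $Z$ and $T$ tend to infinity with $r$, and
$$Z^T=r,\qquad\sigma T^2=\frac{Z}{\ln^2Z}.\tag{2}$$

**Corollary 3.5.** *CDBP with spread at most $\sigma$ can be approximated within $(1+o(1))\sigma T$ in deterministic polynomial time. For unit costs this ratio is $(\frac12+o(1))\ln r/\ln\ln r$.*

*Proof.* Apply Theorem 3.4 and Lemma 2.2 for all $h,q\le r$, and keep the best solution. For the analysis fix $\eta>0$ and consider $h=\lceil(1+\eta)T\rceil$ and $q=\lceil\eta T\rceil$. Then $\sigma(h+q)=(1+2\eta+o(1))\sigma T$. By (2),
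$$\frac{4\lceil r^{1/h}\rceil}{q}\le\frac{8Z^{1/(1+\eta)}}{\eta T}=\sigma T\cdot\frac{8Z^{1/(1+\eta)}\ln^2Z}{\eta Z}=o(\sigma T).$$
Since $\eta$ is arbitrary, the claim follows. □

### 3.3 Matching lower bounds

The hard instances consist of layers. Each layer is spanned by a cheap subset of the next one, but an algorithm cannot find these subsets.

Let $K\ge1$, $\beta\ge2$, $r_0\ge1$ and $r\ge r_0\beta^K$ be integers, and put $r_i=r_0\beta^i$. The ground set consists of disjoint layers $E_0,\dots,E_{K+1}$, where $|E_i|=4r_i$ for $i\le K$ and $|E_{K+1}|=r$. Thus $m=O(r)$. Write $E_{\le i}=E_0\cup\dots\cup E_i$. The leader's weight is $1/r_i$ on $E_i$ for $i\le K$, and $0$ on $E_{K+1}$.

A set $I$ is independent in $M_0$ if
$$|I|\le r\qquad\text{and}\qquad|I\cap E_{\le i}|\le r_i\quad(0\le i\le K).\tag{3}$$
Let $S=(S_1,\dots,S_K)$ with $S_i\subseteq E_i$ and $|S_i|=2r_{i-1}$. A set $I$ is independent in $M_S$ if it satisfies (3) and
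$$|I\cap(E_{\le i-1}\cup S_i)|\le2r_{i-1}\quad(1\le i\le K).\tag{4}$$
The constrained sets form a chain, so $M_0$ and $M_S$ are laminar matroids. In both, $E_{K+1}$ is a basis.

In $M_S$ the set $S_i$ is independent and attains the bound (4), so it spans $E_{\le i-1}$. Hence $X=S_1\cup\dots\cup S_K\cup E_{K+1}$ satisfies
$$\ell(X)=2K/\beta,\qquad E_i\subseteq\operatorname{cl}(X\cap E_{i+1})\quad(0\le i\le K).\tag{5}$$

Call a basis $B$ of either matroid *good* if $\ell(B)<1$ and there are no $e\in B\cap E_{K+1}$ and $f\in E_0\setminus B$ such that $B-e+f$ is a basis of that matroid.

**Lemma 3.6.** *The matroid $M_0$ has no good basis. If the sets $S_i$ are uniformly random, then an algorithm that knows everything except $S$ and makes at most $Q$ independence queries returns a good basis of $M_S$ with probability at most $(Q+1)K\exp(-r_0/4)$.*

*Proof.* Let $B$ be a basis of $M_0$ with $\ell(B)<1$. The elements of $E_{\le i}$ have leader's weight at least $1/r_i$, so $|B\cap E_{\le i}|<r_i$ for all $i\le K$. Hence there are $e\in B\cap E_{K+1}$ and $f\in E_0\setminus B$, and $B-e+f$ satisfies (3). So $B$ is not good.

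Now fix a set $I$. If it is independent in exactly one of the two matroids, then it satisfies (3) and violates (4). Thus, for some $i$,
$$|I\cap S_i|>r_{i-1}=|S_i|/2,\qquad\text{although }|I\cap E_i|\le r_i.\tag{6}$$
Since $r_i=|E_i|/4$, Hoeffding's inequality for sampling without replacement [13] bounds the probability of (6) by $\exp(-2|S_i|/16)\le\exp(-r_0/4)$.

Fix the algorithm's random bits and run it on $M_0$ for at most $Q$ queries. If it returns a basis $B$ with $\ell(B)<1$, append the set $B-e+f$ found above to its queries. With probability at least $1-(Q+1)K\exp(-r_0/4)$, the matroids $M_0$ and $M_S$ agree on all these sets.

In that event the algorithm behaves identically on $M_S$. Every basis of $M_S$ is a basis of $M_0$, so its output is not a good basis of $M_S$. □

**Theorem 3.7.** *Fix $0<\eta<1$. No randomized algorithm with polynomially many independence queries achieves any of the following with probability at least $1/2$ on all instances of large rank:*

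*(a) ratio $(1-\eta)\sigma T$ for CDBP with spread at most $\sigma$;*

*(b) the guarantee of a $(\kappa,\,r^{1/\lfloor\kappa\rfloor-\eta})$-algorithm, for a fixed real $\kappa\ge1$;*

*(c) ratio $L-1-\eta$ for CDBP with unit costs and $L$ distinct leader's weights, for a fixed $L\ge3$.*

*Proof.* In each case we choose parameters for which the probability in Lemma 3.6 tends to $0$, and show that a successful algorithm must return a good basis. The vectors $w$ and $c$ will not depend on $S$.

(a) Let
$$K=\lfloor(1-\eta/2)T\rfloor,\qquad\beta=\lfloor Z\rfloor,\qquad r_0=\lfloor r^{\eta/2}\rfloor,\qquad\Delta=\frac{2}{\sigma(K-1)}.$$
By (2) we have $r_0\beta^K\le r$. Define
$$(w_e,c_e)=\begin{cases}(0,\ \sigma)&\text{if }e\in E_0,\\((i-1)\Delta,\ 1)&\text{if }e\in E_i,\ 1\le i\le K,\\((K-1)\Delta,\ \sigma)&\text{if }e\in E_{K+1}.\end{cases}$$
The follower's weights on $E_0$ and $E_{K+1}$ differ by $2/\sigma$. By Lemma 2.1(a), every feasible solution whose basis is not good has value at least $1$.

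On the other hand, put $\delta=-\Delta/2$ on $S_i$ and $\delta=\Delta/2$ on $E_i\setminus S_i$ for $1\le i\le K$, and $\delta=0$ on the two outer layers. By (5), $X$ is a $0$-cover for the weights $w+\delta$. By Lemma 2.1(b), the optimal value is at most
$$\frac{1}{\sigma(K-1)}+\frac{2K}{\beta}=\frac{1+o(1)}{(1-\eta/2)\sigma T}.$$
Here we used $\sigma K^2/\beta\to0$, which follows from (2). For large $r$, a solution within ratio $(1-\eta)\sigma T$ therefore has value less than $1$, and its basis is good.

(b) Let $K=\lfloor\kappa\rfloor$, $r_0=\lceil\ln^2r\rceil$ and $\beta=\lfloor(r/r_0)^{1/K}\rfloor$. Put $w=i$ on $E_i$ and $\varepsilon=1$. By (5), $X$ is a $1$-cover, so $\operatorname{opt}(1)\le2K/\beta=r^{-1/K+o(1)}$. For large $r$, a successful algorithm returns $B$ with $\ell(B)<1$ and $\operatorname{gap}(B)<K+1$. Such a basis is good.

(c) Let $K=L-2$, define $r_0$ and $\beta$ by the formulas in (b), and put $w=2i/(K+1)$ on $E_i$. By (5) and Lemma 2.1, the optimal value is at most $1/(L-1)+o(1)$. A solution whose basis is not good has value at least $1$. □

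The constant $1/2$ does not depend on the oracle model. To show this we follow the method of Dobzinski and Vondrák [8] and use two results.

- Given $N$ distinct points of $\mathbb F_p^2$, all polynomials of degree at most $n$ passing through more than $\sqrt{nN}$ of them can be listed in time polynomial in $N$, $n$ and $p$ [11].
- If satisfiability is decidable in polynomial time for formulas promised to have at most one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$ [17].

**Theorem 3.8.** *Let the matroid be given by a Boolean circuit that decides independence, and fix $0<\eta<1$. Unless $\mathrm{NP}=\mathrm{RP}$, CDBP with unit costs cannot be approximated in polynomial time within $\frac{1-\eta}{2}\ln r/\ln\ln r$ for all large $r$.*

*Proof.* Let $\varphi$ be a formula with $n$ variables and at most one satisfying assignment. Take $r=n^{\lceil4/\eta\rceil}$ and the parameters and weights from the proof of Theorem 3.7(a), with $\sigma=1$. For large $n$ we have $r_0\ge n\beta$.

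Choose a prime $p\in[2r,4r]$. For $1\le i\le K$, replace $E_i$ by a copy of $\{1,\dots,2r_{i-1}\}\times\mathbb F_p$. This is harmless, since the sizes of these layers were used only to bound probabilities and query numbers. For $x\in\{0,1\}^n$, let $S_i(x)\subseteq E_i$ be the graph of the polynomial with coefficient vector $x$. Let $M=M_{S(x)}$ if $x$ satisfies $\varphi$, and $M=M_0$ if $\varphi$ is unsatisfiable.

Independence of a set $I$ in $M$ can be decided in polynomial time from $\varphi$. First check (3). Then, for each $i$, list the polynomials of degree at most $n$ through more than $r_{i-1}$ points of $I\cap E_i$. This is possible because $r_{i-1}\ge\sqrt{nr_i}$. If a listed polynomial encodes a satisfying assignment $x$, check (4) for $S(x)$. Otherwise accept $I$, which is correct by (6).

Hence a circuit for $M$ can be built in polynomial time. If $\varphi$ is satisfiable, the assumed algorithm finds a solution of value less than $1$. Otherwise no such solution exists, because $M_0$ has no good basis. □

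## 4 Case study: Spanning trees and binary matroids

We now turn to explicitly represented matroids with unit costs. In a graph, a cheap set spanning given edges can be found approximately, because the Steiner Forest Problem has a polynomial time 2-approximation [1]. This removes the obstacle of Subsection 3.3.

**Theorem 4.1.** *For graphic matroids there is a polynomial time $(3,3)$-algorithm. Hence the spanning tree case of CDBP with unit costs can be approximated within $3$.*

*Proof.* Let $B^*$ attain $\operatorname{opt}(\varepsilon)$, and put $W_t=\{e\in E\mid w_e\le t\varepsilon\}$ for $t\in\mathbb Z$. Take the graph with edge set $W_{t+1}$ and contract $W_{t-2}$. Consider the Steiner forest instance with edge costs $\ell$ that asks to connect the ends of every edge in $W_t\setminus W_{t-2}$.

The set $B^*\cap(W_{t+1}\setminus W_{t-2})$ is feasible for this instance. Let $F_t$ be a 2-approximate solution, with $F_t=\emptyset$ if $W_t=W_{t-2}$. At most $2m$ instances have to be solved.

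Each edge lies in three of the sets $W_{t+1}\setminus W_{t-2}$, so $\sum_t\ell(F_t)\le6\ell(B^*)$. For one of the two parities of $t$, the union $X$ of the corresponding sets $F_t$ has $\ell(X)\le3\ell(B^*)$.

By induction over the $t$ of this parity, $X\cap W_{t+1}$ spans $W_t$. Every edge $f$ lies in $W_t\setminus W_{t-2}$ for such a $t$, and then $(t+1)\varepsilon<w_f+3\varepsilon$. Thus $X$ is a $3\varepsilon$-cover, and Lemmas 2.1(b) and 2.2 apply. □

For binary matroids we reduce from Label Cover. An instance consists of a bipartite multigraph with $N$ edges and no isolated vertices, a label set $A$, and a map $\pi_j:A\to A$ for each edge $j=(u,v)$, where $u$ is the left end. A labeling $\lambda$ satisfies $j$ if $\pi_j(\lambda(u))=\lambda(v)$. The value of the instance is the largest fraction of edges satisfied by one labeling. We need two facts.

- For every integer $t\ge1$, a 3SAT formula of size $n$ can be transformed in time $n^{O(t)}$ into an instance with $N=n^{O(t)}$ and $|A|=2^{O(t)}$. Its value is $1$ if the formula is satisfiable, and at most $2^{-t}$ otherwise [3, 15].
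- There are an integer $D$ and linear maps $\operatorname{Enc}_k:\mathbb F_2^k\to\mathbb F_2^{Dk}$ for $k\ge1$, constructible in time polynomial in $k$, that send each nonzero vector to a vector with at least $k$ ones. They are obtained from Justesen codes [14] by repetition and padding.

The following gadget takes the place of a hidden set. It is essential that $d'/d$ does not depend on $N$, since the gadget will be applied many times in succession.

**Lemma 4.2.** *Consider a Label Cover instance and a positive multiple $d$ of $N$. Put $s=2D^2d$ and $d'=|A|s$. In time polynomial in $d'$ one can construct a subspace $R\subseteq\mathbb F_2^d\times\mathbb F_2^{d'}$ with the following properties.*

*(a) If the value is $1$, then there is a set $S$ of $s$ coordinates such that every $x\in\mathbb F_2^d$ occurs in a pair $(x,y)\in R$ with $\operatorname{supp}y\subseteq S$.*

*(b) If the value is at most $\gamma$, then every $(x,y)\in R$ with $x\ne0$ has $|\operatorname{supp}y|\ge s/\sqrt{D^5\gamma}$.*

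*Proof.* Replace each edge by $Dd/N$ parallel copies. This preserves the value. Identify the resulting $Dd$ edges with the coordinates of $\operatorname{Enc}_d$.

For a vector $z=(z_{j,a})$ over $\mathbb F_2$, indexed by edges and labels, define $y(z)$ by the blocks
$$y_{u,a}=\operatorname{Enc}_{\deg u}\big((z_{j,a})_{j\ni u}\big),\qquad y_{v,b}=\operatorname{Enc}_{\deg v}\Big(\Big(\sum_{a:\,\pi_j(a)=b}z_{j,a}\Big)_{j\ni v}\Big)$$
for left vertices $u$, right vertices $v$ and $a,b\in A$. The degrees sum to $2Dd$, so $y(z)$ has length $d'$. Let
$$R=\Big\{(x,y(z))\ \Big|\ \sum_{a\in A}z_{j,a}=\operatorname{Enc}_d(x)_j\text{ for all edges }j\Big\}.$$

(a) Let $\lambda$ satisfy all edges, and let $S$ consist of the blocks $(v,\lambda(v))$ for the vertices $v$ on both sides. Then $|S|=s$. Given $x$, put $z_{j,\lambda(u)}=\operatorname{Enc}_d(x)_j$ for each edge $j=(u,v)$, and set all other entries to $0$. Then $(x,y(z))\in R$, and $y(z)$ is supported in $S$.

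(b) Let $y=y(z)$, and put $A_v=\{a\mid y_{v,a}\ne0\}$ for every vertex $v$. For $j=(u,v)$ let $n_j=|A_u|+|A_v|$. A nonzero block at $v$ has at least $\deg v$ ones, so
$$\sum_jn_j=\sum_v|A_v|\deg v\le|\operatorname{supp}y|.$$
Since $x\ne0$, there is a set $J$ of $d$ edges with $\sum_az_{j,a}=1$. For $j=(u,v)\in J$, some $b$ has $\sum_{a:\,\pi_j(a)=b}z_{j,a}=1$. Then some $a$ has $\pi_j(a)=b$ and $z_{j,a}=1$. It follows that $a\in A_u$ and $b\in A_v$.

Label every vertex independently and uniformly from its set $A_v$, or arbitrarily if that set is empty. By convexity, the expected number of satisfied edges is at least
$$\sum_{j=(u,v)\in J}\frac1{|A_u||A_v|}\ge\sum_{j\in J}\frac4{n_j^2}\ge\frac{4d^3}{|\operatorname{supp}y|^2}.$$
This expectation is at most $\gamma Dd$. Hence $|\operatorname{supp}y|\ge2d/\sqrt{D\gamma}=s/\sqrt{D^5\gamma}$. □

**Theorem 4.3.** *Consider CDBP with unit costs on matroids given by a matrix over $\mathbb F_2$. No constant ratio is attainable in polynomial time unless $\mathrm P=\mathrm{NP}$. Moreover, there is a constant $c_0>0$ such that ratio $c_0\ln r/\ln\ln r$ is not attainable in polynomial time for all large $r$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

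*Proof.* Let $K\ge2$, and let $t$ be the least integer with $2^t\ge D^5K^4$. Transform a 3SAT formula of size $n$ into a Label Cover instance with this $t$. Put $d_0=N$, and for $1\le i\le K$ put $s_i=2D^2d_{i-1}$ and $d_i=|A|s_i$. Take disjoint layers $E_0,\dots,E_K$ with $|E_i|=d_i$, and a further copy $E_{K+1}$ of $E_K$.

For $1\le i\le K$, let $R_i\subseteq\mathbb F_2^{E_{i-1}}\times\mathbb F_2^{E_i}$ be the subspace of Lemma 4.2. Let $R_{K+1}=\{(x,x)\}\subseteq\mathbb F_2^{E_K}\times\mathbb F_2^{E_{K+1}}$. Regard all of them as subspaces of $\mathbb F_2^E$, and let $M$ be the column matroid of a matrix with kernel $R_1+\dots+R_{K+1}$. Put $w=2i/(K+1)$ on $E_i$, and
$$\ell_e=\begin{cases}1&\text{if }e\in E_0,\\1/(K^2s_i)&\text{if }e\in E_i,\ 1\le i\le K,\\0&\text{if }e\in E_{K+1}.\end{cases}$$
Since $t=O(\log K)$, both the size and the construction time are at most $n^{O(\log K)}K^{O(K)}$.

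Suppose first that the formula is satisfiable. Let $S_i\subseteq E_i$ be the set from Lemma 4.2(a). Taking unit vectors for $x$ shows that $S_i$ spans $E_{i-1}$. Also, $E_{K+1}$ spans $E_K$. So $S_1\cup\dots\cup S_K\cup E_{K+1}$ is a $\frac2{K+1}$-cover of leader's weight $1/K$. By Lemma 2.1, the optimal value is at most $\frac1{K+1}+\frac1K<\frac2K$.

Now suppose that the formula is unsatisfiable and that a feasible solution $(\delta,B)$ has value less than $1$. Then $B\cap E_0=\emptyset$ and $\operatorname{gap}(B)<2$. Hence any $f\in E_0$ is spanned by $B\setminus E_{K+1}$. So the kernel contains a vector $\xi$ with $\xi_f=1$ whose support lies in $(B\setminus E_{K+1})+f$. Write
$$\xi=\sum_{i=1}^{K+1}(x_{i-1},y_i),\qquad(x_{i-1},y_i)\in R_i.$$
Restricting to $E_0$ gives $x_0\ne0$. Restricting to $E_{K+1}$ gives $y_{K+1}=0$, and so $x_K=0$.

Let $i$ be the least index with $x_i=0$. Then $1\le i\le K$ and $x_{i-1}\ne0$, and the restriction of $\xi$ to $E_i$ is $y_i$. By Lemma 4.2(b), $B$ contains at least $K^2s_i$ elements of $E_i$. Thus $\ell(B)\ge1$, a contradiction.

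An algorithm with ratio $K/2$ therefore decides satisfiability. Constant $K$ proves the first claim.

For the second claim take $K=\lceil\log_2n\rceil$. Then $m\le K^{CK}$ for an integer constant $C$. Add coloops with both weights $0$ until the rank is $r=K^{CK}=n^{O(\log\log n)}$. This does not change the optimal value. Since $\ln r/\ln\ln r\le CK$ for large $n$, the claim holds with $c_0=1/(2C)$. □

Table 1 collects the bounds for unit costs, with $\Lambda=\ln r/\ln\ln r$.

| matroid given by | attainable ratio | unattainable ratio | assumption |
|---|---|---|---|
| graph | $3$ (Theorem 4.1) | – | – |
| binary matrix | $(\frac12+o(1))\Lambda$ (Corollary 3.5) | $c_0\Lambda$ (Theorem 4.3) | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ |
| Boolean circuit | $(\frac12+o(1))\Lambda$ (Corollary 3.5) | $(\frac12-\eta)\Lambda$ (Theorem 3.8) | $\mathrm{NP}\ne\mathrm{RP}$ |
| independence oracle | $(\frac12+o(1))\Lambda$ (Corollary 3.5) | $(\frac12-\eta)\Lambda$ (Theorem 3.7) | none |

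Table 1: Polynomial time approximability of CDBP with unit costs

## 5 Conclusion

We have determined the asymptotically best approximation ratio for the bilevel matroid problem $(\max,\sum,\sum)$ in the oracle model, for nonnegative leader's weights and cost coefficients of spread $r^{o(1)}$. For unit costs, spanning trees admit a constant ratio, whereas binary matroids do not unless $\mathrm P=\mathrm{NP}$.

We have not determined the best ratio for spanning trees, nor whether the leading constant $1/2$ is optimal for binary matroids. It also remains open whether cographic matroids admit a constant ratio for unit costs. For them, the Steiner forest instances in the proof of Theorem 4.1 become multicut instances.
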